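# Near-Optimal Recovery of Generic Sparse Vectors from Inaccurate Saturated Fourier Measurements, up to the One-Bit Limit

Claude

*Autonomous unpublished manuscript*

**Abstract**

This article concerns the recovery of a sparse vector $\mathbf x\in\mathbb R^N$ from inaccurate saturated measurements $\mathbf y=\mathcal S(\mathbf{Ax}+\mathbf e)\in\mathbb R^m$, for a class of deterministic matrices that includes row submatrices of the real Fourier, cosine, and Hadamard matrices. The vector is generic: it has a random support of expected size $s$ and Gaussian nonzero entries. We assume that $s$ and $m/s$ exceed a fixed power of $\ln N$ and that $\mathbf A$ has a correspondingly small restricted isometry constant, which is automatic when $m=N$. No dithering is used. Up to logarithmic factors, and for $\mathbf e=\mathbf 0$, one linear program recovers $\mathbf x$ exactly as long as about $s$ measurements escape saturation. At every magnitude, and even from the signs alone, it recovers the direction of $\mathbf x$ with error $s/m$, as for Gaussian matrices. A second-order cone version is robust to small adversarial presaturation errors, given a bound on their relative size. The magnitude range, the rate, and the dependence on the error are optimal up to logarithmic factors.

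*Key words and phrases:* Compressive sensing, saturation, one-bit measurements, Fourier matrices, Hermite rank.

*AMS classification:* 94A12, 90C25, 60G15.

## 1 Introduction

Consider a sensor that observes a sparse vector $\mathbf x\in\mathbb R^N$ through
$$\mathbf y=\mathcal S(\mathbf{Ax}+\mathbf e)\in\mathbb R^m,\qquad \mathcal S(t)=\operatorname{sgn}(t)\min\{|t|,\mu\},$$
where $\mathcal S$ is applied entrywise and $\mathbf e$ is a presaturation error. If the columns of $\mathbf A$ have norm close to one, the severity of the saturation is measured by
$$\beta:=\max\Big\{1,\frac{\|\mathbf x\|_2}{\mu\sqrt m}\Big\}.\tag{1}$$
Typically, about $m/\beta$ measurements escape saturation. Standard compressive sensing sits at $\beta=1$, and one-bit compressive sensing is the limit $\beta\to\infty$. For Gaussian matrices and their relatives with independent rows, the following is known.

(i) Building on [12], Foucart and Needham [8] proved that $\ell_1$-minimization is exact at small magnitude and approximate for bounded $\beta$. Foucart and Li [7], whose article is our starting point, incorporated the presaturation error. Abdalla, Freeman, Ramos, and Taylor [1] showed that $m\gtrsim\beta\ln(2\beta)\,s\ln(eN/s)$ measurements determine all $s$-sparse vectors, with a sharp stability constant of order $\beta^{3/2}$.

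(ii) From signs alone, the best possible error on the direction of $\mathbf x$ is $s/m$ up to logarithmic factors [11]. Efficient algorithms attain it [13, 4].

In practice, the measurements are often time samples of a signal with a sparse spectrum, so that $\mathbf A$ is a Fourier-type matrix. Much less is known in this case. The signal itself decides which rows survive, and Weinstein and Wakin [20] pointed out that this puts declipping outside the usual restricted isometry analysis. Coherence arguments [17] require the product of $s$ and the number of saturated samples to be at most of order $N$. The guarantees for memoryless quantization with structured matrices in [5, 6, 21] rely on a Gaussian generator or on dithering, and their errors decay no faster than $m^{-1/2}$. There is also a real obstruction: multiplying a trigonometric polynomial by a positive one leaves its signs unchanged. A guarantee for all sparse vectors at all magnitudes is therefore impossible.

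We show that the Gaussian performance nevertheless persists for generic sparse vectors, over the whole range of magnitudes. Let $N\ge3$, let $s$ be an integer, and set
$$\Gamma:=(K\ln N)^a,$$
where $a$ is a sufficiently large absolute constant. The matrix $\mathbf A\in\mathbb R^{m\times N}$ is deterministic, and we assume throughout that

- **(A1)** $\mathbf{AA}^\top=(N/m)\mathbf I$ and $|A_{ij}|\le K/\sqrt m$ for all $i,j$;
- **(A2)** $\big|\|\mathbf{Az}\|_2^2-\|\mathbf z\|_2^2\big|\le\|\mathbf z\|_2^2/\Gamma$ for all $2s$-sparse $\mathbf z$;
- **(A3)** the matrix $\mathbf E$ with entries $mA_{ij}^2-1$ satisfies $\|\mathbf E\|_{2\to2}^2\le mN/\Gamma$;
- **(A4)** $\Gamma\le s\le m/\Gamma$.

Suppose that $\mathbf A$ consists of $m$ rescaled rows of a Hadamard, real Fourier, or discrete cosine matrix. Then (A1) holds with $K=\sqrt2$. Assumption (A3) follows from (A4), because $\mathbf E=\mathbf 0$ in the first case and $\|\mathbf E\|_{2\to2}^2\le2N$ in the other two, by the double-angle formula. Assumption (A2) is trivial for $m=N$, and it holds for most choices of rows once $m/s$ exceeds a suitable power of $\ln N$ [15].

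A *generic sparse vector* is any positive multiple of the random vector $\mathbf x^0$ with entries
$$x^0_j=\delta_jg_j/\sqrt s,\qquad \delta_j\sim\mathrm{Bernoulli}(s/N),\quad g_j\sim\mathcal N(0,1),$$
all variables being independent.

Given a bound $\|\mathbf e\|_2\le\omega\|\mathbf x\|_2$, we let $(\mathbf z^\sharp,\mathbf w^\sharp,\theta^\sharp)$ be any solution of
$$\underset{\mathbf z\in\mathbb R^N,\ \mathbf w\in\mathbb R^m,\ \theta\ge0}{\text{minimize}}\ \|\mathbf z\|_1\quad\text{subject to}\quad\begin{cases}(\mathbf{Az}+\mathbf w)_i=\theta y_i&\text{if }|y_i|<\mu,\\ \operatorname{sgn}(y_i)(\mathbf{Az}+\mathbf w)_i\ge\theta\mu&\text{if }|y_i|=\mu,\\ \langle\operatorname{sgn}(\mathbf y),\mathbf{Az}\rangle=\sqrt m,\\ \|\mathbf w\|_2\le2\omega,\\ \|\mathbf{Az}\|_\infty\le\ln(N)/\sqrt m.\end{cases}\tag{2}$$
This is a second-order cone program, and a linear program without tuning parameters when $\omega=0$. The slack vector $\mathbf w$ comes from the noise-cognizant procedure of [7], and the normalization comes from Plan and Vershynin [14]. The variable $\theta$ separates the magnitude from the direction. In the *one-bit version* of (2), the first two constraints are replaced by $\operatorname{sgn}(y_i)(\mathbf{Az}+\mathbf w)_i\ge0$ for all $i$.

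Under (A1)–(A4), with probability at least $1-1/N$ on the draw of $\mathbf x^0$, the following estimates hold simultaneously for all positive multiples $\mathbf x$ of $\mathbf x^0$, all $\mu>0$, all $\omega\in[0,1/\Gamma]$, and all $\mathbf e$ with $\|\mathbf e\|_2\le\omega\|\mathbf x\|_2$.

- At every magnitude, for (2) and for its one-bit version,
$$\Big\|\frac{\mathbf x}{\|\mathbf x\|_2}-\frac{\mathbf z^\sharp}{\|\mathbf z^\sharp\|_2}\Big\|_2\le\Gamma\Big(\frac sm+\omega^{2/3}\Big).\tag{3}$$
- If $\beta\le m/(\Gamma s)$, then
$$\Big\|\frac{\mathbf x}{\|\mathbf x\|_2}-\frac{\mathbf z^\sharp}{\|\mathbf z^\sharp\|_2}\Big\|_2\le\Gamma\beta^{1/2}\omega,\tag{4}$$
and, provided $\Gamma\beta^{3/2}\omega\le1$,
$$\|\mathbf x-\mathbf z^\sharp/\theta^\sharp\|_2\le\Gamma\beta^{3/2}\omega\,\|\mathbf x\|_2.\tag{5}$$

In particular, within the range (A4), the signs of the $N$ time samples of a generic signal with $s$ frequencies reveal its direction to accuracy $\Gamma s/N$. Exact declipping remains possible when only about $\Gamma s$ samples are nonsaturated.

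The proof studies the rows for which $(\mathbf{Ax})_i$ lies in a thin slab near zero. Only about $s$ Gaussian variables are available, which is too few for a union bound over $s$-sparse vectors. We therefore split the indicator of the slab into a polynomial of degree four and a remainder. The polynomial is handled through the randomness of the support. The remainder is so small on slightly sparser vectors that the estimate survives the passage to sparsity $s$.

Section 2 states the required estimates, and Section 3 derives the main property of the slabs. Sections 4 and 5 establish (3) and (4)–(5), respectively. Section 6 addresses optimality. The lemmas of Section 2 are proved in the appendix.

## 2 Technical Tools

We write
$$\Lambda:=K\ln N,\qquad\varepsilon:=\Gamma^{-1/2},\qquad\lambda_0:=\frac s{\varepsilon m}\le\varepsilon.$$
The letters $c,C$ denote positive absolute constants that do not depend on $a$. The notation $X\preccurlyeq Y$ means $X\le\Lambda^CY$. The exponent $a$ is chosen last. Thus any quantity $\preccurlyeq\varepsilon^c$ is smaller than any prescribed power of $1/\Lambda$. Since $N\ge\Gamma$, the numbers $N$ and $\Lambda$ also exceed any prescribed constant.

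An event holds *with high probability* if it fails with probability at most $N^{-D}$, where the constant $D$ can be prescribed at the expense of the other constants. Polynomially many such events can be intersected.

Estimates (3)–(5) are invariant under a common rescaling of $\mathbf x,\mathbf e,\mu$, so we take $\mathbf x=\mathbf x^0$. We set
$$T:=\operatorname{supp}(\mathbf x),\qquad\mathbf B:=\sqrt m\,\mathbf A,\qquad\mathbf f:=\mathbf{Bx},\qquad\boldsymbol\sigma:=\operatorname{sgn}(\mathbf f).$$
The letter $\mathbf u$ always denotes a vector supported on $T$, and $\mathbf h$ denotes any vector in $\mathbb R^N$. Their images are written
$$\mathbf r:=\mathbf{Bu},\qquad\mathbf t:=\mathbf{Bh}.$$
Products and functions of vectors are taken entrywise, and $\operatorname{av}(\mathbf v):=\frac1m\sum_iv_i$.

### 2.1 Consequences of the restricted isometry property

Let $\|\mathbf h\|_*:=\|\mathbf h\|_2+\|\mathbf h\|_1/\sqrt s$. For an integer $k\le s$, the sort-and-split technique writes $\mathbf h$ as a sum of disjointly supported $k$-sparse vectors $\mathbf h_\ell$ with
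$$\sum_\ell\|\mathbf h_\ell\|_2\le\|\mathbf h\|_2+\frac{\|\mathbf h\|_1}{\sqrt k}\le\sqrt{\frac sk}\,\|\mathbf h\|_*.\tag{6}$$
Taking $k=s$ and using (A2), we obtain
$$|\langle\mathbf{Ah},\mathbf{Ah}'\rangle-\langle\mathbf h,\mathbf h'\rangle|\le\varepsilon\|\mathbf h\|_*\|\mathbf h'\|_*,\qquad\operatorname{av}(\mathbf t^2)\le2\|\mathbf h\|_*^2.\tag{7}$$

### 2.2 Random supports and coefficients

The first lemma is a form of the sampling inequality of Rudelson and Vershynin [15].

**Lemma 1.** *Let $k\le d\le N$ and let $\mathbf v_1,\dots,\mathbf v_N\in\mathbb R^d$ be fixed vectors with $\|\mathbf v_j\|_\infty\le M$. With suprema taken over $k$-sparse unit vectors, set $V:=\frac sN\sup_{\mathbf z}\sum_j\langle\mathbf v_j,\mathbf z\rangle^2$ and $W:=kM^2\ln^5N$. With high probability,*
$$\sup_{\mathbf z}\Big|\sum_j\Big(\delta_j-\frac sN\Big)\langle\mathbf v_j,\mathbf z\rangle^2\Big|\le C(\sqrt{VW}+W).$$

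Given $T$, the vector $\mathbf f$ is Gaussian with covariance $\boldsymbol\Sigma=\mathbf B_T\mathbf B_T^\top/s$, where $\mathbf B_T$ is the column submatrix indexed by $T$. We apply Lemma 1 to the columns of $\mathbf B$, for which $V=s$ by (A1). With high probability, all principal submatrices of $\boldsymbol\Sigma$ then satisfy
$$\|\boldsymbol\Sigma_I-\mathbf I\|_{2\to2}\le\vartheta_{|I|}+\vartheta_{|I|}^2,\qquad\vartheta_k:=\Lambda^3\sqrt{k/s}.\tag{8}$$
Consequently, for all $I\subseteq[\![1:m]\!]$ and all $\mathbf u$ supported on $T$,
$$\sum_{i\in I}r_i^2\le s\|\boldsymbol\Sigma_I\|_{2\to2}\|\mathbf u\|_2^2\preccurlyeq(s+|I|)\|\mathbf u\|_2^2.\tag{9}$$

By the matrix Chernoff inequality [19, Theorem 1.1], a sum of independent positive semidefinite matrices of size at most $N$ and norm at most $R$ has, with high probability, norm at most $C$ times the norm of its mean plus $CR\ln N$. With (A3), this gives
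$$\|\mathbf E_T\|_{2\to2}^2\le C\Big(\frac sN\|\mathbf E\|_{2\to2}^2+K^4m\ln N\Big)\preccurlyeq\varepsilon sm.\tag{10}$$

For a fixed $\boldsymbol\gamma\in\mathbb R^N$, the scalar Bernstein inequality gives, with high probability,
$$|\langle\boldsymbol\gamma,\mathbf x\rangle|\preccurlyeq\|\boldsymbol\gamma\|_2/\sqrt N+\|\boldsymbol\gamma\|_\infty/\sqrt s.\tag{11}$$
Bernstein's inequality, Gaussian tail bounds, and (8) also give, with high probability,
$$\begin{gathered}s/2\le|T|\le2s,\qquad0.99\le\|\mathbf x\|_2\le1.01,\qquad\|\mathbf f\|_\infty\le\tfrac12\ln N,\\ \|\mathbf x\|_\infty\preccurlyeq s^{-1/2},\qquad\max_i\Big|\sum_jB_{ij}^2x_j^2-1\Big|\preccurlyeq s^{-1/2}.\end{gathered}\tag{12}$$

### 2.3 A Bernstein inequality for the measurements

Let $G$ be a standard Gaussian variable. A function $\phi$ has *Hermite rank at least $Q$* if $\mathbb E[\phi(G)G^k]=0$ for $0\le k<Q$. We put
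$$[\phi]:=\int_{\mathbb R}|\phi(v)|e^{-v^2/4}\,dv.$$

**Lemma 2.** *Condition on a support $T$ satisfying (8), and let $p$ be an even integer with $\vartheta_p\le1/16$. Let $\phi_1,\dots,\phi_m$ have Hermite rank at least $Q\in\{1,\dots,6\}$, with $\|\phi_i\|_\infty\le M$ and $\sum_i[\phi_i]\le S$. With probability at least $1-e^{-p}$,*
$$\Big|\sum_i\phi_i(f_i)\Big|\le C\big(\vartheta_p^{Q/2}S+\sqrt{pMS}+pM\big).$$

The principle that Hermite rank controls mixed moments of weakly correlated Gaussian variables is classical, see Taqqu [18] and Soulier [16]. What matters here is that $p$ may be almost as large as $s$, and that $[\phi]$ is an $L^1$ norm. Nothing is lost when $\phi$ concentrates on a very short interval.

### 2.4 Level sets inside thin slabs

We call $\lambda$ a *width* if it is an integer power of two in $[\lambda_0,1]$. Every width satisfies $s\le\varepsilon\lambda m$. The corresponding slab and its normalized indicator are
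$$I_\lambda:=\{i:\lambda\le|f_i|\le2\lambda\},\qquad\chi_\lambda(v):=\frac{\mathbf 1\{\lambda\le|v|\le2\lambda\}}{2\pi_\lambda},$$
where $\pi_\lambda:=\mathbb P(\lambda\le G\le2\lambda)\in[c\lambda,\lambda]$.

**Lemma 3.** *With high probability, the following statements hold for every width $\lambda$.*

*(a) One has $c\lambda m\le|I_\lambda|\le C\lambda m$. Moreover, $\#\{i:|f_i|\le\sqrt\varepsilon\}\le C\sqrt\varepsilon\,m$.*

*(b) Let $\|\mathbf h\|_1\le\sqrt s/\Lambda^5$, let $\tau\ge1/4$ be a power of two, and set $n(\tau):=\#\{i:|t_i|\ge\tau\}$. For both choices of sign,*
$$\#\{i\in I_\lambda:\pm\sigma_it_i\ge\tau/2\}\ge c\lambda\,n(\tau)-s/\tau^2.$$

*(c) Every $\mathbf h$ satisfies $\sum_{i\in I_\lambda}t_i^2\preccurlyeq\lambda m\|\mathbf h\|_*^2$.*

*(d) Let $\mathbf u$ be supported on $T$ with $\|\mathbf u\|_2\le1$, let $\|\mathbf h\|_*\le8$, and let $L\ge1$. Then $J:=\{i:\max\{|r_i|,|t_i|\}>L\}$ satisfies*
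$$\operatorname{av}\big((1+\chi_\lambda(\mathbf f))\,|\mathbf{rt}|\,\mathbf 1_J\big)\preccurlyeq\sqrt\varepsilon+1/L.$$

### 2.5 Correlations inside thin slabs

**Lemma 4.** *With high probability, $0.75\le\operatorname{av}(|\mathbf f|)\le0.85$, and the following estimates hold for every width $\lambda$, every $\mathbf h\perp\mathbf x$, and every $\mathbf u\perp\mathbf x$ supported on $T$:*
$$|\operatorname{av}(\boldsymbol\sigma\mathbf t)|+|\operatorname{av}(\chi_\lambda(\mathbf f)\boldsymbol\sigma\mathbf t)|\preccurlyeq\varepsilon^{1/4}\|\mathbf h\|_*,\tag{13}$$
$$|\operatorname{av}(\chi_\lambda(\mathbf f)\mathbf{rt})-c_\lambda\langle\mathbf u,\mathbf h\rangle|\preccurlyeq\varepsilon^{1/10}\|\mathbf u\|_2\|\mathbf h\|_*.\tag{14}$$
*Here $c_\lambda\ge1/2$ is deterministic.*

Estimate (14) resembles the weak restricted isometry property of Candès and Plan [3], except that the rows are selected by $\mathbf x$. It is essential that $\mathbf u$ be supported on $T$. In the Fourier case, every modulation of $\mathbf f$ has a sparse spectrum and is small on $I_\lambda$, so a full restricted isometry property on $\mathbf x^\perp$ is false for small $\lambda$.

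## 3 The Slab Property

A unit vector $\mathbf h$ is called *admissible* if
$$\mathbf h\perp\mathbf x\qquad\text{and}\qquad\|\mathbf h\|_1\le\sqrt s\,\big(6\|\mathbf h_T\|_2+\Lambda^{-6}\big).\tag{15}$$
In particular, $\|\mathbf h\|_*\le8$. The next result replaces both the democratic null space property and the tessellation property used in [7].

**Proposition 1.** *Assume (A1)–(A4). With high probability, every admissible $\mathbf h$ has a level $\tau\succcurlyeq1$ such that, for every width $\lambda$ and both choices of sign,*
$$\#\{i\in I_\lambda:\pm\sigma_it_i\ge\tau\}\succcurlyeq\frac{\lambda m}{\tau^2}.\tag{16}$$

*Proof.* We work on the events of Section 2 and distinguish two cases.

Case 1: $\|\mathbf h\|_1\le\sqrt s/\Lambda^5$.

By (7), $\operatorname{av}(\mathbf t^2)\ge1/2$. Entries with $|t_i|<1/4$ contribute at most $1/16$ to this average, and the other entries fall into at most $C\ln N$ dyadic ranges. Hence some power of two $\tau'\ge1/4$ satisfies $\tau'^2n(\tau')\ge cm/\ln N$. Since $s\le\varepsilon\lambda m$, Lemma 3(b) gives (16) with $\tau=\tau'/2$.

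Case 2: $\|\mathbf h\|_1>\sqrt s/\Lambda^5$.

Now (15) forces $\|\mathbf h_T\|_2\ge\Lambda^{-6}$. The vector $\mathbf u:=\mathbf h_T/\|\mathbf h_T\|_2$ is orthogonal to $\mathbf x$, so (14) yields
$$\operatorname{av}(\chi_\lambda(\mathbf f)\mathbf{rt})\ge\Lambda^{-6}/4.$$
We apply Lemma 3(d) with $L$ a sufficiently large fixed power of $\Lambda$. The indices in $J$ then contribute at most $\Lambda^{-6}/8$ to this average, and the other indices have $|r_i|\le L$. Therefore
$$\operatorname{av}(\chi_\lambda(\mathbf f)|\mathbf t|)\ge4\nu,\qquad\nu:=\frac1{32\Lambda^6L}\succcurlyeq1.$$
By (13), $|\operatorname{av}(\chi_\lambda(\mathbf f)\boldsymbol\sigma\mathbf t)|\le2\nu$. For both signs, it follows that
$$\operatorname{av}\big(\chi_\lambda(\mathbf f)\max\{\pm\boldsymbol\sigma\mathbf t,0\}\big)\ge\nu.$$
Lemma 3(a) gives $\operatorname{av}(\chi_\lambda(\mathbf f))\le C$. With $\tau:=\nu/(2C)$, the indices where $\pm\sigma_it_i<\tau$ thus contribute at most $\nu/2$. By the Cauchy–Schwarz inequality,
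$$\nu^2/4\le\operatorname{av}\big(\chi_\lambda(\mathbf f)\mathbf t^2\big)\,\operatorname{av}\big(\chi_\lambda(\mathbf f)\mathbf 1\{\pm\boldsymbol\sigma\mathbf t\ge\tau\}\big).$$
The first factor is $\preccurlyeq1$ by Lemma 3(c). The count in (16) is therefore $\succcurlyeq\lambda m$. This proves (16), because $\tau\succcurlyeq1$ and $\tau$ does not depend on $\lambda$. □

## 4 Arbitrary Magnitude Regime

Only the signs of the measurements are used in this section.

**Proposition 2.** *Assume (A1)–(A4). With probability at least $1-1/N$, the following holds for every positive multiple $\mathbf x$ of $\mathbf x^0$, every $\mu>0$, every $\omega\in[0,1/\Gamma]$, and every $\mathbf e$ with $\|\mathbf e\|_2\le\omega\|\mathbf x\|_2$. Program (2) and its one-bit version are feasible, and all their solutions satisfy*
$$\Big\|\frac{\mathbf x}{\|\mathbf x\|_2}-\frac{\mathbf z^\sharp}{\|\mathbf z^\sharp\|_2}\Big\|_2\le\Gamma\Big(\frac sm+\omega^{2/3}\Big).$$

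*Proof.* We work on the events of Sections 2 and 3, none of which involves $\mu$, $\omega$, or $\mathbf e$. The argument has three steps.

(i) *Feasibility.* Put $\tilde{\mathbf e}:=\sqrt m\,\mathbf e$ and $\kappa:=\operatorname{av}(\operatorname{sgn}(\mathbf y)\mathbf f)$. Since
$$|f_i|-2|\tilde e_i|\le\operatorname{sgn}(y_i)f_i\le|f_i|,$$
Lemma 4 gives $0.7\le\kappa\le0.85$. By (12), the triple $(\mathbf x,\mathbf e,1)/\kappa$ is feasible.

Let $(\mathbf z,\mathbf w,\theta):=\kappa(\mathbf z^\sharp,\mathbf w^\sharp,\theta^\sharp)$ and $\tilde{\mathbf w}:=\sqrt m\,\mathbf w$. We decompose
$$\mathbf z=\alpha\mathbf x+\mathbf h,\qquad\mathbf h\perp\mathbf x,\qquad\Delta:=\|\mathbf h\|_2.$$
Optimality and the constraints imply
$$\|\mathbf z\|_1\le\|\mathbf x\|_1,\qquad(1-\alpha)\kappa=\operatorname{av}(\operatorname{sgn}(\mathbf y)\mathbf t),\qquad\operatorname{av}(\tilde{\mathbf e}^2+\tilde{\mathbf w}^2)\le6\omega^2,\tag{17}$$
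as well as
$$(f_i+\tilde e_i)(\alpha f_i+t_i+\tilde w_i)\ge0\qquad\text{for all }i.\tag{18}$$
If $\Delta=0$, then $\mathbf z=\mathbf x$. We therefore suppose that $\Delta>0$.

(ii) *The vector $\mathbf h/\Delta$ is admissible.* If $\operatorname{sgn}(y_i)\ne\sigma_i$, then $|\tilde e_i|\ge|f_i|$. By Lemma 3(a), the number of such indices is at most
$$C\sqrt\varepsilon\,m+\|\tilde{\mathbf e}\|_2^2/\varepsilon\le C\sqrt\varepsilon\,m.$$
Together with (7), (13), (17), and the Cauchy–Schwarz inequality, this gives
$$|1-\alpha|\preccurlyeq\varepsilon^{1/4}\|\mathbf h\|_*.\tag{19}$$
From $\|\mathbf z\|_1\le\|\mathbf x\|_1$, we next obtain
$$\|\mathbf h\|_1\le2\|\mathbf h_T\|_1+|1-\alpha|\,\|\mathbf x\|_1\le3\sqrt s\,\|\mathbf h_T\|_2+\tfrac12\Lambda^{-6}\big(\sqrt s\,\Delta+\|\mathbf h\|_1\big).$$
After rearrangement, this is (15) for $\mathbf h/\Delta$.

It follows from (19) that $|1-\alpha|\le\Delta/\Lambda^2$, and from (7) that $\Delta\le2\|\mathbf t\|_\infty$. The last constraint in (2) gives $\|\mathbf t\|_\infty\le\Lambda(2+|1-\alpha|)$. These three inequalities imply
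$$\|\mathbf t\|_\infty\le3\Lambda,\qquad1/2\le\alpha\le3/2.\tag{20}$$
In particular, the directions of $\mathbf x$ and $\mathbf z$ differ by at most $2\Delta/\|\alpha\mathbf x\|_2\le5\Delta$.

(iii) *The bound on $\Delta$.* Let $\tau$ be the level of $\mathbf h/\Delta$ from Proposition 1, and put $\rho:=\tau\Delta$. The sets in (16) are nonempty, so $\Delta\preccurlyeq\rho\le\|\mathbf t\|_\infty\le3\Lambda$.

Suppose that $\rho\ge\Lambda^2\lambda_0$. Then there is a width $\lambda\in[\rho/\Lambda^2,2\rho/\Lambda^2)$. For each $i\in I_\lambda$ with $\sigma_it_i\le-\rho$, we have
$$\sigma_if_i\ge\lambda\qquad\text{and}\qquad\sigma_i(\alpha f_i+t_i)\le3\lambda-\rho\le-\lambda.$$
Hence (18) forces $\max\{|\tilde e_i|,|\tilde w_i|\}\ge\lambda$. Summing over these indices and using (16) and (17), we find
$$\omega^2\succcurlyeq\lambda^3/\tau^2\succcurlyeq\rho^3/\tau^2=\rho\Delta^2.$$
We have shown that
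$$\text{either}\quad\rho<\Lambda^2\lambda_0\qquad\text{or}\quad\rho\Delta^2\preccurlyeq\omega^2.\tag{21}$$
Since $\Delta\preccurlyeq\rho$, both alternatives give $\Delta\preccurlyeq\lambda_0+\omega^{2/3}$. The result follows because $\lambda_0=\sqrt\Gamma\,s/m$. □

## 5 Exact Recovery Regime

We now bring in the values of the nonsaturated measurements.

**Proposition 3.** *Under the assumptions of Proposition 2 and on the same event, suppose also that $\beta\le m/(\Gamma s)$. Then every solution of (2) satisfies*
$$\Big\|\frac{\mathbf x}{\|\mathbf x\|_2}-\frac{\mathbf z^\sharp}{\|\mathbf z^\sharp\|_2}\Big\|_2\le\Gamma\beta^{1/2}\omega.$$
*If moreover $\Gamma\beta^{3/2}\omega\le1$, then $\theta^\sharp>0$ and*
$$\|\mathbf x-\mathbf z^\sharp/\theta^\sharp\|_2\le\Gamma\beta^{3/2}\omega\,\|\mathbf x\|_2.$$
*In particular, the recovery is exact when $\omega=0$.*

*Proof.* We keep the notation of the previous proof. Let $\lambda$ be the power of two in $(1/(8\beta),1/(4\beta)]$. The assumption on $\beta$ gives $\lambda\ge\Lambda^2\lambda_0$, so $\lambda$ is a width.

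Call an index $i\in I_\lambda$ *quiet* if $|\tilde e_i|\le\lambda/2$. A quiet index satisfies
$$\lambda/2\le\sigma_i(f_i+\tilde e_i)\le5\lambda/2<\mu\sqrt m.$$
Its measurement is thus nonsaturated, and the first constraint in (2) reads
$$(\theta-\alpha)(f_i+\tilde e_i)=t_i+\tilde w_i-\alpha\tilde e_i.\tag{22}$$

We first claim that
$$\lambda\Delta^2\preccurlyeq\omega^2.\tag{23}$$
This is trivial if $\Delta=0$, and it follows from (21) if $\rho>\lambda$. Suppose then that $0<\rho\le\lambda$. If $\theta\ge\alpha$, consider the indices $i\in I_\lambda$ with $\sigma_it_i\le-\rho$. If $\theta<\alpha$, consider instead those with $\sigma_it_i\ge\rho$. Such an index either has $|\tilde e_i|>\lambda/2\ge\rho/2$, or is quiet and has $|\tilde w_i-\alpha\tilde e_i|\ge\rho$ by (22). By (16), (17), and (20),
$$\omega^2\succcurlyeq\rho^2\lambda/\tau^2=\lambda\Delta^2.$$
This proves (23), and with it the estimate on the direction.

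Now assume that $\Gamma\beta^{3/2}\omega\le1$. At most $Cm\omega^2/\lambda^2\le C\lambda m/\Gamma^2$ indices of $I_\lambda$ are not quiet, so at least $c\lambda m$ of them are. We square (22) and sum over the quiet indices. Lemma 3(c) and (23) give
$$(\theta-\alpha)^2\lambda^3m\preccurlyeq\lambda m\Delta^2+m\omega^2\preccurlyeq m\omega^2.$$
Thus $|\theta-\alpha|\preccurlyeq\beta^{3/2}\omega$, and in particular $\theta\ge1/4$. The conclusion follows from
$$\frac{\mathbf z^\sharp}{\theta^\sharp}-\mathbf x=\frac{(\alpha-\theta)\mathbf x+\mathbf h}\theta.\qquad\square$$

## 6 Optimality

Apart from the factor $\Gamma$, neither the terms in (3)–(5) nor the range of $\beta$ can be improved. Part (a) below adapts the counting argument of [11], and part (d) parallels the lower bound of [1].

**Proposition 4.** *Assume (A1)–(A4). Fix $\beta\ge1$ and $\omega\in(0,1]$, and let $\mathbf x=\mathbf x^0$ and $\mu=\|\mathbf x\|_2/(\beta\sqrt m)$. Each of the following statements holds with probability at least $0.9$.*

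*(a) Any given recovery map applied to $\operatorname{sgn}(\mathbf{Ax})$ misses the direction of $\mathbf x$ by at least $cs/m$.*

*(b) If $\beta\ge Cm/s$, then another vector with support $T$ has the same saturated measurements as $\mathbf x$.*

*(c) There exist $\mathbf x'$ with support $T$ and $\mathbf e$ with $\|\mathbf e\|_2\le\omega\|\mathbf x\|_2$ such that $\mathcal S(\mathbf{Ax}+\mathbf e)=\mathcal S(\mathbf{Ax}')$, while the directions of $\mathbf x$ and $\mathbf x'$ differ by at least $c\min\{\beta^{1/2}\omega,\omega^{2/3}\}$.*

*(d) There exists $\mathbf e$ with $\|\mathbf e\|_2\le\omega\|\mathbf x\|_2$ such that $\mathcal S(\mathbf{Ax}+\mathbf e)=\mathcal S\big((1+c\beta^{3/2}\omega)\mathbf{Ax}\big)$.*

*Proof.* We condition on a support satisfying (8) and $d:=|T|\in[s/2,2s]$. Each $f_i$ is then Gaussian with variance in $[1/2,2]$. With high probability, $\mu\sqrt m\le2/\beta$.

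(a) The direction of $\mathbf x$ is uniform on the unit sphere of $\mathbb R^T$. The $m$ hyperplanes cut this sphere into at most $2(em/(d-1))^{d-1}$ cells, and a ball of radius $\rho$ covers a fraction at most $(C\rho)^{d-1}$ of it. For $\rho=cs/m$, the product of these two numbers is at most $2^{-d}$.

(b) The expected number of indices with $|f_i|\le2/\beta$ is at most $Cm/\beta$. By Markov's inequality, it is smaller than $d$ with probability at least $0.95$. A small perturbation of $\mathbf x$ in $\mathbb R^T$ that is annihilated by the corresponding rows leaves the data unchanged.

(c) Let $\mathbf u$ be an independent copy of $\mathbf x$ given $T$, and put
$$\mathbf x':=\mathbf x+\rho\mathbf u,\qquad\rho:=c\min\{\beta^{1/2}\omega,\omega^{2/3}\}.$$
The vector $\mathbf x'$ is itself generic. With high probability, its direction is at distance at least $\rho/2$ from that of $\mathbf x$. Define $e_i:=\rho r_i/\sqrt m$ if $|f_i|\le2/\beta+\rho|r_i|$, and $e_i:=0$ otherwise. The two sets of data then coincide. Since $f_i$ and $r_i$ are independent,
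$$\mathbb E\|\mathbf e\|_2^2\le C\rho^2(1/\beta+\rho).$$
Markov's inequality concludes the argument when $c$ is small.

(d) With $\rho:=c\beta^{3/2}\omega$, define $e_i:=\rho f_i/\sqrt m$ if $|f_i|\le2/\beta$, and $e_i:=0$ otherwise. The data coincide and $\mathbb E\|\mathbf e\|_2^2\le C\rho^2/\beta^3$, so Markov's inequality applies again. □

The computation in (c) also applies to the signs of Gaussian measurements. It shows that the error term in the tessellation property [7, (18)], stated there as linear, cannot have an exponent larger than $2/3$.

Two of our assumptions are needed in some form. A block-diagonal matrix with two Hadamard blocks satisfies (A1) and (A2), but its signs do not reveal the relative scale of the two halves of $\mathbf x$. This is what (A3) excludes. Also, a Hadamard matrix has at most $2^{|T|}$ distinct rows on $T$, so the rate $s/m$ cannot hold for bounded $s$ as $m\to\infty$.

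The exponent $a$ produced by the proof is large, and we have not tried to reduce it. Non-Gaussian coefficients and a noise-ignoring version of (2) are not covered by our argument.

## Appendix

### Proof of the sampling inequality (Lemma 1)

For independent random signs $\epsilon_j$, the inequality of Rudelson and Vershynin ([15], see also [9, Lemma 12.36]) gives
$$\mathbb E_\epsilon\sup_{\mathbf z}\Big|\sum_j\epsilon_j\delta_j\langle\mathbf v_j,\mathbf z\rangle^2\Big|\le CM\sqrt k\,\ln^2(N)\Big(\sup_{\mathbf z}\sum_j\delta_j\langle\mathbf v_j,\mathbf z\rangle^2\Big)^{1/2}.$$
Let $Z$ be the supremum in Lemma 1, and take $p=D\ln N$. By Kahane's inequality, the $L^p$ norm over the signs is at most $C\sqrt p$ times the expectation. Symmetrization therefore yields
$$\|Z\|_{L^p}\le C\sqrt W\,(V+\|Z\|_{L^p})^{1/2}.$$
Hence $\|Z\|_{L^p}\le C(\sqrt{VW}+W)$, and Markov's inequality completes the proof. □

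### Proof of the Bernstein inequality (Lemma 2)

Put $\eta:=(8\vartheta_p)^{Q/2}$. Let $|I|\le p$, and let $(\psi_i)_{i\in I}$ be bounded functions, $\ell$ of which have Hermite rank at least $Q$. We claim that
$$\Big|\mathbb E\prod_{i\in I}\psi_i(f_i)\Big|\le\eta^\ell\prod_{i\in I}[\psi_i].\tag{24}$$

By (8), $\boldsymbol\Sigma_I^{-1}=\mathbf I+\mathbf R$ with $\|\mathbf R\|_{2\to2}\le4\vartheta_p$. The function
$$F(\zeta):=\int_{\mathbb R^I}\prod_{i\in I}\psi_i(v_i)\exp\Big(-\frac12\|\mathbf v\|_2^2-\frac\zeta2\langle\mathbf{Rv},\mathbf v\rangle\Big)d\mathbf v$$
is thus holomorphic on the disc $|\zeta|<1/(8\vartheta_p)$, where it is bounded by $\prod_i[\psi_i]$.

If $2n<Q\ell$, every monomial of $\langle\mathbf{Rv},\mathbf v\rangle^n$ has degree less than $Q$ in one of the $\ell$ distinguished variables. Therefore $F^{(n)}(0)=0$. The Schwarz lemma gives $|F(1)|\le\eta^\ell\prod_i[\psi_i]$. The expectation in (24) equals $\det(2\pi\boldsymbol\Sigma_I)^{-1/2}F(1)$, and the prefactor is at most one. This proves (24).

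We now expand $\big(\sum_i\phi_i(f_i)\big)^p$ by the multinomial theorem. We apply (24) to each term, distinguishing the factors that occur with exponent one, and use $[\phi_i^n]\le M^{n-1}[\phi_i]$. For $0<z\le1/M$, this gives
$$\begin{aligned}\mathbb E\Big(\sum_i\phi_i(f_i)\Big)^p&\le\frac{p!}{z^p}\prod_i\Big(1+z\eta[\phi_i]+\sum_{n\ge2}\frac{z^nM^{n-1}}{n!}[\phi_i]\Big)\\&\le\Big(\frac pz\Big)^p\exp\big(z\eta S+z^2MS\big).\end{aligned}$$
We choose $z$ so that $p/z=\eta S+\sqrt{pMS}+pM$. The exponential is then at most $e^{2p}$, and Markov's inequality at the level $e^3p/z$ concludes the proof. □

### Proof of the level set estimates (Lemma 3)

We condition on $T$. Part (a) follows from Lemma 2, applied with $Q=1$, $M=1$, and $p\asymp\ln N$ to the relevant indicator functions minus their standard Gaussian means.

For (b) and (c), we approximate level sets by Maurey's empirical method, in the spirit of [15, 10]. Put $R:=\sqrt s/\Lambda^5$ and let $\|\mathbf h\|_1\le R$. We may assume that $\tau\le KR$, since otherwise $n(\tau)=0$.

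The vector $\mathbf h$ is the mean of a random vector whose values are zero or $\pm R$ times a coordinate vector. By Hoeffding's inequality, some average $\mathbf h'$ of
$$\ell:=\lceil100K^2R^2\ln(N)/\tau^2\rceil$$
such values satisfies $\|\mathbf t-\mathbf t'\|_\infty\le\tau/4$, where $\mathbf t':=\mathbf{Bh}'$. There are at most $(2N+1)^\ell$ possible averages. The set $Y:=\{i:|t'_i|\ge3\tau/4\}$ satisfies
$$\{i:|t_i|\ge\tau\}\subseteq Y\subseteq\{i:|t_i|\ge\tau/2\},$$
and $\mathbf t$ and $\mathbf t'$ have the same signs on $Y$.

For a fixed $\mathbf h'$, let
$$Z_\pm:=\#\{i\in Y:\pm\operatorname{sgn}(t'_i)f_i\in[\lambda,2\lambda]\}.$$
Take an even integer $p$ that is a large constant multiple of $\ell\ln N$. Then $p\le Cs/(\Lambda^8\tau^2)$ and $\vartheta_p\le C/\Lambda$. Lemma 2, with $Q=M=1$ and $S=C\lambda|Y|$, gives
$$\big|Z_\pm-\pi_\lambda|Y|\big|\le C\big(\Lambda^{-1/2}\lambda|Y|+\sqrt{p\lambda|Y|}+p\big)\le\frac{\pi_\lambda|Y|}2+\frac s{2\tau^2}.$$
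The failure probability $e^{-p}$ allows a union bound over $\mathbf h'$, $\tau$, and $\lambda$. The lower bound on $Z_\pm$ proves (b). The upper bound gives
$$\#\{i\in I_\lambda:|t_i|\ge\tau\}\le C\lambda\,n(\tau/2)+s/\tau^2.\tag{25}$$

For (c), we normalize $\|\mathbf h\|_*=\Lambda^{-5}$. Then $\|\mathbf h\|_1\le R$, and (7) gives $\tau^2n(\tau/2)\le Cm$. Multiplying (25) by $4\tau^2$ and summing over at most $C\ln N$ levels, we obtain
$$\sum_{i\in I_\lambda}t_i^2\le|I_\lambda|/16+C(\lambda m+s)\ln N\preccurlyeq\lambda m.$$

For (d), note that $\|\mathbf u\|_*\le3$. Part (c) gives $|J\cap I_\lambda|\preccurlyeq\lambda m/L^2$. By (9), part (c), and the Cauchy–Schwarz inequality,
$$\sum_{i\in J\cap I_\lambda}|r_it_i|\preccurlyeq\Big(s+\frac{\lambda m}{L^2}\Big)^{1/2}(\lambda m)^{1/2}\le\lambda m\Big(\sqrt\varepsilon+\frac1L\Big).$$
The same argument, with (7) in place of (c), gives $\sum_{i\in J}|r_it_i|\preccurlyeq m(\sqrt\varepsilon+1/L)$. These two bounds prove (d). □

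### Proof of the correlation estimates (Lemma 4)

**Removing the low-degree part.** Let $\psi$ be one of the functions $\operatorname{sgn}$, $\operatorname{sgn}\cdot\chi_\lambda$, or $\chi_\lambda$. Each has $[\psi]\le C$ and $\|\psi\|_\infty\le C/\lambda_0$. Let $Q\le6$. The Gram matrix of $1,v,\dots,v^{Q-1}$ for the Gaussian measure restricted to $[-\Lambda,\Lambda]$ has an inverse of norm at most $C$. Hence there is a unique polynomial $P$ of degree less than $Q$ such that
$$\xi:=\psi-P\,\mathbf 1_{[-\Lambda,\Lambda]}$$
has Hermite rank at least $Q$. This polynomial has bounded coefficients and the same parity as $\psi$. Moreover,
$$[\xi]\le C,\qquad\|\xi\|_\infty\preccurlyeq\varepsilon m/s,\qquad\psi(\mathbf f)=P(\mathbf f)+\xi(\mathbf f),\tag{26}$$
where the last identity holds on the event (12).

**The linear estimate.** Let $\psi$ be one of the two odd functions and take $Q=3$, so that $P(v)=bv$. Lemma 2 with $p\asymp\ln N$ gives, with high probability and for all $j$,
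$$\Big|\frac1m\sum_i\xi(f_i)B_{ij}\Big|\preccurlyeq s^{-3/4}+\sqrt{\varepsilon/s}+\varepsilon/s\preccurlyeq\frac{\varepsilon^{1/4}}{\sqrt s}.$$
Hence $|\operatorname{av}(\xi(\mathbf f)\mathbf t)|\preccurlyeq\varepsilon^{1/4}\|\mathbf h\|_*$. With (7), we obtain for every $\mathbf h$
$$|\operatorname{av}(\psi(\mathbf f)\mathbf t)-b\langle\mathbf x,\mathbf h\rangle|\preccurlyeq\varepsilon^{1/4}\|\mathbf h\|_*.$$
This proves (13). For $\psi=\operatorname{sgn}$, one has
$$b=\frac{\mathbb E|G|}{\mathbb E[G^2\mathbf 1\{|G|\le\Lambda\}]}\in[0.79,0.81],$$
so the choice $\mathbf h=\mathbf x$ gives the bounds on $\operatorname{av}(|\mathbf f|)$.

**Reduction of the bilinear estimate.** Now take $\psi=\chi_\lambda$ and $Q=6$. With $H_q$ denoting the monic Hermite polynomials, we can write
$$P=c_\lambda+b_2H_2+b_4H_4.$$
Since $\mathbb E[P(G)\mathbf 1\{|G|\le\Lambda\}]=1$, we have $c_\lambda\ge1/2$. The constant term is handled by (7). To prove (14), it remains to show that
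$$|\operatorname{av}(\xi(\mathbf f)\mathbf{rt})|\preccurlyeq\varepsilon^{1/10}\|\mathbf u\|_2\|\mathbf h\|_*,\tag{27}$$
$$|\operatorname{av}(H_q(\mathbf f)\mathbf{rt})|\preccurlyeq\sqrt\varepsilon\,\|\mathbf u\|_2\|\mathbf h\|_*,\qquad q\in\{2,4\}.\tag{28}$$

**The remainder (27).** We condition on $T$ and set
$$\gamma:=\varepsilon^{1/10},\qquad k:=\lceil\gamma^2s\rceil,\qquad L:=\gamma^{-3}.$$
Suppose first that $\mathbf u$ and $\mathbf h$ are $k$-sparse unit vectors. Let $\bar{\mathbf r}$ and $\bar{\mathbf t}$ be obtained by clipping the entries of $\mathbf r$ and $\mathbf t$ to $[-L,L]$.

The pairs $(\mathbf u,\mathbf h)$ admit an $N^{-5}$-net of cardinality $\exp(Ck\ln N)$. At each point of the net, we apply Lemma 2 to $\phi_i=\bar r_i\bar t_i\,\xi$, with $p$ a large constant multiple of $k\ln N$. By (7) and (26), the parameters satisfy
$$\vartheta_p\preccurlyeq\gamma,\qquad S\le Cm,\qquad M\preccurlyeq L^2\varepsilon m/s.$$
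With high probability, every point of the net thus obeys
$$|\operatorname{av}(\xi(\mathbf f)\bar{\mathbf r}\bar{\mathbf t})|\preccurlyeq\gamma^3+\gamma L\sqrt\varepsilon+\gamma^2L^2\varepsilon\preccurlyeq\gamma^3.$$
Clipping is $1$-Lipschitz, so passing from the net to an arbitrary pair costs at most $CL\|\xi\|_\infty N^{-5}\le\gamma^3$.

Since $|\xi|\preccurlyeq1+\chi_\lambda$, Lemma 3(d) shows that removing the clipping costs $\preccurlyeq\sqrt\varepsilon+1/L\le2\gamma^3$. Therefore $|\operatorname{av}(\xi(\mathbf f)\mathbf{rt})|\preccurlyeq\gamma^3$ for all such pairs.

For general $\mathbf u$ and $\mathbf h$, we apply (6) to both vectors and use $\|\mathbf u\|_*\le3\|\mathbf u\|_2$. This multiplies the bound by $3s/k\le3\gamma^{-2}$, which proves (27).

**The polynomial part (28).** We normalize $\|\mathbf u\|_2=\|\mathbf h\|_*=1$. For $q\le4$, let
$$F_{q,i}:=\sum_{j_1,\dots,j_q\text{ distinct}}\ \prod_{\ell=1}^qB_{ij_\ell}x_{j_\ell},$$
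and let $F^{(j)}_{q,i}$ be the same sum with the index $j$ excluded. In terms of the power sums $p_n=\sum_j(B_{ij}x_j)^n$, Newton's identities read $F_{1,i}=p_1$ and
$$F_{2,i}=p_1^2-p_2,\qquad F_{3,i}=p_1^3-3p_1p_2+2p_3,$$
$$F_{4,i}=p_1^4-6p_1^2p_2+3p_2^2+8p_1p_3-6p_4.$$
By (12), $p_1=f_i$ is $\preccurlyeq1$ in absolute value, while $|p_2-1|$, $|p_3|$, and $|p_4|$ are $\preccurlyeq s^{-1/2}$. Excluding one index changes each power sum by $\preccurlyeq s^{-1/2}$. Consequently,
$$|F_{q,i}-H_q(f_i)|+|F^{(j)}_{q,i}-H_q(f_i)|\preccurlyeq s^{-1/2}\qquad\text{for all }i,j\text{ and }q\le4.\tag{29}$$

Fix $q\in\{2,4\}$. By (29) and (7), we may replace $H_q(f_i)$ by $F_{q,i}$ in (28). The identity $F_{q,i}=F^{(j)}_{q,i}+qB_{ij}x_jF^{(j)}_{q-1,i}$ gives
$$\frac1m\sum_iF_{q,i}r_it_i=\langle\mathbf u,\mathbf{Uh}\rangle+\frac qm\sum_{i,j}u_jx_jB_{ij}^2F^{(j)}_{q-1,i}t_i,\tag{30}$$
where
$$U_{jj'}:=\frac{\delta_j}m\sum_iB_{ij}F^{(j)}_{q,i}B_{ij'}.$$

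Consider the last term of (30). Since $\sum_j|u_jx_j|\le2$, replacing $F^{(j)}_{q-1,i}$ by $H_{q-1}(f_i)$ costs $\preccurlyeq s^{-1/2}$. Because $\mathbf u\perp\mathbf x$, we have
$$\sum_ju_jx_jB_{ij}^2=\sum_jE_{ij}u_jx_j.$$
By (10) and (12), the vector with these entries has Euclidean norm at most $\|\mathbf E_T\|_{2\to2}\|\mathbf x\|_\infty\preccurlyeq\sqrt{\varepsilon m}$. The last term of (30) is therefore $\preccurlyeq\sqrt\varepsilon$ in absolute value.

In view of (6), it remains to prove that
$$\|\mathbf U\|_{(s)}:=\sup\{\|\mathbf{Uz}\|_2:\mathbf z\text{ is an }s\text{-sparse unit vector}\}\preccurlyeq\sqrt\varepsilon.\tag{31}$$
We decouple by a random partition, as in [2]. Give each index in $[\![1:N]\!]$ an independent uniform color in $\{0,\dots,q\}$, and denote the coloring by $\mathcal P$. Let $\mathbf f^{(\ell)}$ be the image under $\mathbf B$ of the part of $\mathbf x$ with color $\ell$. Define
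$$\mathbf M:=\frac1m\mathbf B^\top\operatorname{diag}\big(\mathbf f^{(1)}\cdots\mathbf f^{(q)}\big)\mathbf B.$$
Let $\mathbf U_{\mathcal P}$ be obtained from $\mathbf M$ by keeping the rows of color $0$ with $\delta_j=1$ and setting the other rows to zero. Then
$$\mathbf U=(q+1)^{q+1}\,\mathbb E_{\mathcal P}\mathbf U_{\mathcal P}.\tag{32}$$

Fix a coloring. The vectors $\mathbf f^{(1)},\dots,\mathbf f^{(q)}$ and the selectors of color $0$ are independent. By (11), $\|\mathbf f^{(\ell)}\|_\infty\preccurlyeq1$ with high probability. If $\mathbf v$ is independent of $\mathbf f^{(\ell)}$, then (11) and $\|\mathbf B^\top\mathbf v\|_2=\sqrt N\|\mathbf v\|_2$ give, with high probability,
$$|\operatorname{av}(\mathbf v\mathbf f^{(\ell)})|\preccurlyeq\frac{\|\mathbf v\|_\infty}{\sqrt m}+\frac1{\sqrt s}\max_j\Big|\frac1m\sum_iv_iB_{ij}\Big|.$$
We apply this inequality to each entry of $\mathbf M$ with $\ell=1$, and then to each term of the resulting maximum with $\ell=2$. This yields
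$$\max_{j,j'}|M_{jj'}|\preccurlyeq\frac1{\sqrt m}+\frac1{\sqrt s}\Big(\frac1{\sqrt m}+\frac1{\sqrt s}\Big)\preccurlyeq\sqrt{\frac\varepsilon s}.$$
Furthermore, (A1) and (A2) give $\|\mathbf{Mz}\|_2^2\preccurlyeq N/m$ for every $s$-sparse unit vector $\mathbf z$.

We now condition on $\mathbf M$ and apply Lemma 1 to its rows of color $0$, with $k=s$. Here $V\preccurlyeq s/m\le\varepsilon$ and $W\preccurlyeq\varepsilon$. Thus, for a threshold $\Theta=\Lambda^C\sqrt\varepsilon$ that does not depend on the coloring,
$$\mathbb P\big(\|\mathbf U_{\mathcal P}\|_{(s)}>\Theta\big)\le N^{-D}.$$
On the event $\|\mathbf x\|_\infty\le1$, which contains (12), one always has $\|\mathbf U_{\mathcal P}\|_{(s)}\le N^9$. Averaging over colorings therefore gives
$$\mathbb E\Big[\mathbf 1\{\|\mathbf x\|_\infty\le1\}\ \mathbb E_{\mathcal P}\max\big\{\|\mathbf U_{\mathcal P}\|_{(s)}-\Theta,0\big\}\Big]\le N^{9-D}.$$
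Since $\Theta\ge1/N$, Markov's inequality shows that $\mathbb E_{\mathcal P}\|\mathbf U_{\mathcal P}\|_{(s)}\le2\Theta$ with high probability. By (32), this proves (31), hence (28) and the lemma. □
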